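# How Often Must a Client Reply? Tight Bounds on Queries and Replies in Federated Learning with Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning with differential privacy, a server queries $N$ clients repeatedly, and every reply consumes privacy budget. Zhou et al. chose the numbers of queries and replies by minimizing an error bound for noisy FedSGD. We determine these numbers over all private protocols, for smooth, strongly convex losses with condition number $\kappa$ in high dimension. When $N\gg\kappa\log N$, we show that $r$ replies per client give normalized squared error $O\big(N^{-1}(C\kappa\log N/N)^{r-1}\big)$ plus a noise term. The noise term does not grow with $r$, even for the Laplace mechanism. Conversely, no private protocol achieves less than $cN^{-1}(c\kappa/(rN))^{r}$, whatever its messages and local computation. At polynomial accuracy, this fixes the optimal number of replies to within one. For arbitrary $N$ and $\kappa$, reaching a small error $\alpha$ above the noise level takes $\Theta\big(\log(1/\alpha)/\log(1+\sqrt{N/\kappa})\big)$ replies per client on average. We also find, up to constant factors, the optimal number of queries for every number of clients per query.

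## I. Introduction

In federated learning (FL), a parameter server (PS) trains a model on data that stay with $N$ clients. If the PS is not trusted, clients protect their records by making their replies differentially private (DP). Suppose the PS issues $T$ queries, each to $b$ clients. A client then replies $r=bT/N$ times on average, and all its replies share one privacy budget.

Zhou et al. [1] asked how $T$ and $b$ should be chosen. Let $V$ be the noise level of a single full-budget gradient from every client, defined in (2) below. For the Laplace mechanism, their Theorem 3 bounds the squared error of noisy FedSGD by

$$\frac{A}{T+2\kappa}+\frac{32\,T}{T+2\kappa}\,rV, \tag{1}$$

where $A$ collects the effects of heterogeneity, sampling and initialization. As $V\to0$, the best value of (1) has order $\sqrt V$. For the Gaussian mechanism, their Theorem 4 reaches error $O(V)$, but only after order $1/V$ queries.

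Minimizing one upper bound does not tell us how many replies the problem requires. Gradient-oracle lower bounds do not tell us either, because a client knows its whole loss function and may send anything. Without privacy, one reply containing the dataset would suffice. A lower bound must therefore come from privacy itself.

Our contributions are as follows. Write $\Lambda=\log(1+\sqrt{N/\kappa})$.

- **The value of one reply.** With many clients, each reply reduces the optimization error by a factor $O(\kappa\log N/N)$, while the noise term stays $O(V)$ for both mechanisms (Theorem 1). No private protocol improves the exponent of $\kappa/N$ per reply (Theorem 3(c)). This determines the optimal number of replies to within one (Corollary 1).
- **All $N$ and $\kappa$.** We replace the first term of (1) by one of order $e^{-\Lambda r/96}$. The noise term is $O(V)$ for the Gaussian mechanism and $O((1+\sqrt{\kappa/N})V)$ for the Laplace mechanism (Theorem 2).
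- **The optimal $T$ and $b$.** Matching lower bounds show that $\Theta\big((\sqrt\kappa+\frac{N}{b\Lambda})\log\frac1\alpha\big)$ queries are necessary and sufficient. The choice $b\approx N/(\Lambda\sqrt\kappa)$ minimizes queries and replies simultaneously, up to constant factors (Corollary 2).

Sec. II reviews earlier work, and Sec. III fixes the model. Sec. IV gives the algorithms, which Sec. V analyzes. Sec. VI treats arbitrary protocols and optimizes $T$ and $b$. Sec. VII concludes. The proofs are in the Appendix.

## II. Related Work

### A. Federated and Finite-Sum Optimization

Stored gradients serve as control variates in SVRG [2], SAGA [3] and FedVARP [4], and they have been combined with random reshuffling [5]. Our accelerated step is that of Katyusha [6] and Varag [7]. Noisy component gradients are treated in [7], [8].

Hannah et al. [9] showed that order $1+\log(1/\alpha)/\Lambda$ passes are optimal for a class of oblivious linear methods. For $N\gg\kappa$, their upper bound gains a factor $(\kappa/N)^{1/2}$ per epoch, while their lower bound permits $(\kappa/N)^2$ per pass. We obtain the same order of replies for unrestricted private protocols, and show that the exponent per reply is $1$.

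Our hard instances start from Nesterov's chain, split between machines as in [10]. Independent chains for pairs of components, and links with an inactive zone, appear in [11]. To obtain the exact exponent we replace the chain by a tree.

### B. Differential Privacy and Interaction

Pointer chasing [12] separates numbers of rounds for sequentially interactive local DP [13]. Lower bounds for private optimization through restricted oracles appear in [14], [15]. We hide pointers using the staircase pattern of Boneh–Shaw fingerprinting codes [16]. Fingerprinting codes were brought to DP lower bounds in [17].

### C. Applying DP in FL

Under approximate DP, Lowy and Razaviyayn [18] and Gao et al. [19] obtain nearly optimal errors with accelerated methods. With $b$ clients per round, their bounds have $b$ in place of $N$, so their best error requires every client to reply in every round. Gao et al. also note that known zero-respecting lower bounds do not cover private algorithms.

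Private control variates appear in [20], and noise cancellation under partial participation in [21]. Kuru et al. [22] analyze accelerated methods with Laplace noise and give later iterations more budget, an idea we also use. To our knowledge, none of these works bounds from below the number of replies of an arbitrary private protocol.

## III. Preliminaries

Throughout, $c$ and $C$ denote positive absolute constants, logarithms are natural, and $\|\cdot\|$ is the Euclidean norm.

### A. The Learning Problem

There are $N\ge2$ clients. As in the analysis of [1], each holds the same number $n$ of records, and $d=Nn$. Put
$$F_i(\theta)=\frac1n\sum_{\zeta\in\mathcal D_i}F(\theta,\zeta),\qquad F=\frac1N\sum_iF_i .$$
Let $\theta^*$ minimize $F$ over a closed convex set $\Theta\subset\mathbb R^p$, and let $\Pi$ be the projection onto $\Theta$. The datasets may be arbitrarily heterogeneous.

**Assumption 1.** Each $F_i$ is $\lambda$-smooth and $\mu$-strongly convex on $\mathbb R^p$, and $\kappa=\lambda/\mu\ge2$.

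**Assumption 2.** For all $\theta\in\Theta$ and all possible records $\zeta$, we have $\|\nabla F(\theta,\zeta)\|_1\le\xi_1$ and $\|\nabla F(\theta,\zeta)\|\le\xi_2$.

These are the assumptions of [1], with the region of bounded gradients made explicit. One may always take $\xi_1=\sqrt p\,\xi_2$.

### B. Private Protocols

**Definition 1 (Protocol).** A protocol has finitely many rounds, also called queries. In each round the PS selects clients and sends them messages, as an arbitrary function of its coins and of earlier replies. The selected clients reply simultaneously. A reply is an arbitrary function of the client's data, its coins and the messages it has received. All participants have independent coins.

The *view* consists of the coins of the PS and all replies. The output $\hat\theta$ is a function of the view, and its error is $Y=\mathbb E\|\hat\theta-\theta^*\|^2$.

**Definition 2 (Privacy).** A protocol is *private* if, for every client $i$, any two inputs $\mathcal D,\mathcal D'$ differing in one record of client $i$, and every event $\mathcal E$ of the view,
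$$\mathbb P_{\mathcal D}(\mathcal E)\le e^{\epsilon_i}\,\mathbb P_{\mathcal D'}(\mathcal E)+\delta_i .$$
We write $\epsilon=\max_i\epsilon_i$ and $\delta=\max_i\delta_i$.

## IV. FL Framework with Stored Replies

### A. The Algorithms

As in [1], clients only compute noisy gradients. An *answer at $\theta$ with share $\phi$* is $\nabla F_i(\theta)+\mathbf w$, where the fresh noise $\mathbf w$ spends a fraction $\phi$ of the client's budget. The PS stores one answer $\mathbf h_i$ per client. Their mean is $\bar{\mathbf h}$.

**Algorithm 1** ($b=1$; every client replies exactly $r$ times). Start with $\theta_0\in\Theta$ and all $\mathbf h_i=0$. Let $\gamma_1=2$, and $\gamma_k=16\kappa$ for $k\ge2$. For passes $k=1,\dots,r$:

1. Draw a uniformly random order $i_0,\dots,i_{N-1}$ of the clients, and set $x_0=\theta_{k-1}$.
2. For $t=0,\dots,N-1$, obtain the answer $\mathbf g_t$ of client $i_t$ at $x_t$ with share $2^{k-r-1}$, and set
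$$x_{t+1}=\Pi\big(x_t-\eta_t(\mathbf g_t-\mathbf h_{i_t}+\bar{\mathbf h})\big),\qquad \eta_t=\frac4{\mu(t+\gamma_k)} .$$
3. After the pass, set $\mathbf h_{i_t}=\mathbf g_t$ for all $t$, and $\theta_k=x_{\lceil N/2\rceil}$.

Output $\theta_r$.

The second algorithm works for all $N$ and $\kappa$. It allows any $b$ up to
$$b^*=\min\{N,\lfloor N/(\Lambda\sqrt\kappa)\rfloor\}.$$
Since $\Lambda\le\sqrt{N/\kappa}$, we have $b^*\ge1$.

**Algorithm 2** (at most $T$ queries, each to at most $b\le b^*$ clients). Put
$$m=\lceil N/b\rceil,\qquad E=\lfloor T/(2m)\rfloor,\qquad \tau=\frac{b\Lambda}{8N},\qquad \ell=\Big\lceil\frac5{\tau m}\Big\rceil .$$
Start with $\tilde x=y_0=z_0=\theta_0\in\Theta$. There are $E$ epochs of $m$ steps each, and steps are numbered consecutively. Set $\tau_t=\tau$, except that step $j=0,\dots,m-1$ of the last epoch uses $\tau_t=(1/\tau+j/4)^{-1}$. Let $\omega_t=4\kappa\tau_t^2/b$. In each epoch:

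1. Use $m$ rounds to collect an answer $\mathbf h_i$ at $\tilde x$ from every client.
2. In each step $t$, set $x_t=\tau_tz_t+\omega_t\tilde x+(1-\tau_t-\omega_t)y_t$. Draw $b$ clients uniformly with replacement, and obtain one answer at $x_t$ per draw. Let $\mathbf g_t$ be $\bar{\mathbf h}$ plus the mean over the draws of the answer minus that client's $\mathbf h_i$. Set
$$z_{t+1}=\Pi\big((1-\tau_t)z_t+\tau_tx_t-\tau_t\mathbf g_t/\mu\big),\qquad y_{t+1}=x_t+\tau_t(z_{t+1}-z_t).$$
3. Replace $\tilde x$ by the mean of $y_t$ over the steps $t$ of this epoch.

Output $y_{Em}$.

To assign shares in Algorithm 2, call the last epoch stage $1$. Going backwards, divide the other epochs into stages $2,3,\dots$ of $\ell$ epochs each; the earliest stage may be shorter. A client's $k$-th answer within stage $s$ has share
$$2^{-s}\frac{\ell}{(\ell+k-1)(\ell+k)} .$$

### B. Applicable DP Mechanisms

For an answer of client $i$ with share $\phi$, the coordinates of $\mathbf w$ are independent and centered.

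1. *Laplace mechanism.* The scale is $2\xi_1/(n\epsilon_i\phi)$. Put $\nu=2$.
2. *Gaussian mechanism.* The variance is $8\xi_2^2(\epsilon_i+\log\frac1{\delta_i})/(n^2\epsilon_i^2\phi)$. Put $\nu=1$.

The respective noise levels are

$$V=\frac{p\,\xi_1^2}{\mu^2d^2}\sum_i\frac1{\epsilon_i^2}\qquad\text{and}\qquad V=\frac{p\,\xi_2^2}{\mu^2d^2}\sum_i\frac{\epsilon_i+\log(1/\delta_i)}{\epsilon_i^2}. \tag{2}$$

**Proposition 1.** Both algorithms are private, with $\delta_i=0$ under the Laplace mechanism. Moreover, $\mathbb E\|\mathbf w\|^2=\sigma_i^2\phi^{-\nu}$, where $\frac1N\sum_i\sigma_i^2=8N\mu^2V$.

The proof is in Appendix A.

## V. Analysis of the Algorithms

### A. Convergence Rate with Many Clients

In Algorithm 1, let $Y_k=\mathbb E\|\theta_k-\theta^*\|^2$. Let
$$\mathcal H_k=\frac1N\sum_i\mathbb E\|\mathbf h_i-\nabla F_i(\theta^*)\|^2$$
be the error of the stored answers after pass $k\ge1$, and set $\mathcal H_0=5\xi_2^2$. By Proposition 1, the mean noise variance in pass $k$ is at most $S_k=4^{r+1-k}\cdot8N\mu^2V$. Put $U_k=\mathcal H_{k-1}+S_k$.

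**Lemma 1 (One pass).** For $1\le k\le r$,
$$\mu^2Y_k\le\frac{4\gamma_k^2\mu^2Y_{k-1}}{N^2}+\frac{80U_k}N,\qquad \mathcal H_k\le\frac\kappa N\Big(\frac{\gamma_k\mu^2Y_{k-1}}2+20U_k\log(eN)\Big)+S_k .$$

**Theorem 1.** Let Assumptions 1 and 2 hold, and suppose $\beta=110\,\kappa\log(eN)/N\le1/8$. For either mechanism and every integer $r\ge1$, Algorithm 1 satisfies
$$Y\le\frac{410\,\xi_2^2}{\mu^2N}\,\beta^{\,r-1}+CV .$$

Both statements are proved in Appendix B.

### B. Convergence Rate for All $N$ and $\kappa$

In Algorithm 2, let $f=F-F(\theta^*)$ and $\Psi_t=\mathbb E\big[f(y_t)+\frac\mu2\|z_t-\theta^*\|^2\big]$.

**Lemma 2 (One step).** With $B=C\ell^\nu N\mu V/b$, every step $t$ of stage $s$ satisfies
$$\Psi_{t+1}\le(1-\tau_t)\Psi_t+\omega_t\,\mathbb E[f(\tilde x)-f(y_t)]+4^s\tau_t^2B .$$

**Theorem 2.** Let Assumptions 1 and 2 hold, let $b\le b^*$, and let $r=bT/N\ge8$. Algorithm 2 satisfies
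$$Y\le\frac{3\xi_2^2}{\mu^2}\,e^{-\Lambda r/96}+C\chi V,$$
where $\chi=1$ for the Gaussian mechanism and $\chi=1+\sqrt{\kappa/N}$ for the Laplace mechanism.

Both statements are proved in Appendix C.

**Remark I.** Bound (1) diverges as $T\to\infty$, whereas the bounds of Theorems 1 and 2 decrease. With the other parameters fixed, the Laplace error improves from order $\sqrt V$ to order $V$. For the Gaussian mechanism, the number of queries needed to reach $O(V)$ falls from order $1/V$ to order $\log(1/V)$.

## VI. Analysis of Arbitrary Private Protocols

### A. Lower Bounds

A record in our hard instance is a nonempty closed convex set $\zeta\subseteq\mathbb R^p$, and its loss is

$$F(\theta,\zeta)=\frac\mu2\|\theta\|^2+\min_{x}\Big\{\frac{\xi_2}2\operatorname{dist}(x,\zeta)+\frac{\lambda-\mu}2\|x-\theta\|^2\Big\}. \tag{3}$$

The second term is a Moreau envelope. It is convex, $(\lambda-\mu)$-smooth and $\xi_2/2$-Lipschitz. Its gradient is $(\lambda-\mu)(\theta-\Pi_\zeta\theta)$ whenever this vector has norm at most $\xi_2/2$, where $\Pi_\zeta$ projects onto $\zeta$.

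Let $\Theta$ be the ball of radius $\xi_2/(2\mu)$ about the origin. Every input then satisfies Assumptions 1 and 2 with $\xi_1=\sqrt p\,\xi_2$, and the unconstrained minimizer lies in $\Theta$. We draw the input at random as follows.

*Groups and nodes.* Fix integers $D\ge2$ and $P,L\ge1$. Form $g=\lfloor N/(DP)\rfloor$ groups, each of $D$ *parties*, where a party consists of $P$ clients. All records of the remaining clients equal $\mathbb R^p$. The groups are built independently, on disjoint coordinates.

In a group, a *node* is a word $\pi$ over $\{1,\dots,D\}$ of length $1\le|\pi|\le L$ with no two adjacent letters equal. Deleting its last letter gives its parent $\pi^-$. Each node has its own block $\theta_\pi\in\mathbb R^{p_1}$.

*Parameters.* Put $K=(\kappa-1)P/N$. Choose $q\in(0,1)$ such that

$$\vartheta:=1-(D-1)q>0,\qquad 4q\le K(1-q)\vartheta . \tag{4}$$

Define
$$s_1^2=\frac{\xi_2^2P^2\vartheta^3}{8\mu^2N^2},\qquad s_j=s_1q^{j-1},\qquad \rho_j=\frac1K\sum_{l=j}^L(D-1)^{l-j}s_l .$$
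Let $c_1=-s_1-\rho_1$, and $c_j=s_{j-1}-s_j-2\rho_j$ for $j\ge2$.

Fix unit vectors $\mathbf u_1,\dots,\mathbf u_M\in\mathbb R^{p_1}$ whose pairwise inner products are at most $(1-q)/4$ in absolute value. By Hoeffding's inequality for random sign vectors, $p_1=O((1-q)^{-2}\log M)$ suffices.

*Links.* Give each node an independent uniform label $v_\pi\in\{1,\dots,M\}$. The *true link* of $\pi$ is the half-space
$$\langle\mathbf u_{v_{\pi^-}},\theta_{\pi^-}\rangle-\langle\mathbf u_{v_\pi},\theta_\pi\rangle\le c_{|\pi|},$$
with the first term omitted when $|\pi|=1$. The party named by the last letter of $\pi$ owns this link. The links of one party involve pairwise disjoint sets of nodes.

Let $\mathcal S(\pi)$ be the set of nodes with prefix $\pi$, including $\pi$. Let $\mathcal S_i(\pi)$ be the set of links of these nodes that party $i$ owns.

*Decoys and records.* Number the records of party $i$ by $k=1,\dots,Pn$. For each $k$ and each node $\pi$ other than the one-letter word $i$, draw $J$ independent *decoys of type $(\pi,k)$*. A decoy is a copy of $\mathcal S_i(\pi)$ with fresh uniform labels, together with a fair bit. Its links are placed in records $1,\dots,k-1$, and also in record $k$ if its bit is $1$.

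The party's true links are placed in all its records. Each record is the intersection of the half-spaces placed in it. A *collision* occurs if some decoy link of some node $\pi$ gives $\pi^-$ its true label.

**Lemma 3 (The minimizer encodes the labels).** All records are nonempty. In a group with no collision, $\theta^*_\pi=s_{|\pi|}\mathbf u_{v_\pi}$ for every node $\pi$.

Put $\delta'=Pn(\delta+e^\epsilon/\sqrt J)$.

**Lemma 4 (Isolated links are hidden).** Delete any fixed set of true links outside $\mathcal S_i(\pi)$, where $\pi$ is not the one-letter word $i$. Suppose no other remaining true link shares a node with a link of $\mathcal S_i(\pi)$. For a private protocol, also deleting the true links $\mathcal S_i(\pi)$ changes the joint law of the true labels and the view by at most $\delta'$ in total variation.

Call a node $i_1\cdots i_l$ *reached* if there are rounds $t_1<\dots<t_l$ such that, for every $j$, a client of party $i_j$ replies in round $t_j$.

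**Lemma 5 (Unreached nodes stay unknown).** For every private protocol and every node $\pi$,
$$\mathbb P\Big(\pi\text{ is not reached and }\|\hat\theta_\pi-s_{|\pi|}\mathbf u_{v_\pi}\|<s_{|\pi|}/2\Big)\le\frac{eL}M+9LD^2\delta' .$$

These lemmas are proved in Appendices D–F. Counting unreached nodes gives the following theorem, proved in Appendix G.

**Theorem 3.** Consider any private protocol for the loss (3), and let $Y$ be its worst-case error. For (a) and (b), let $H\ge\sqrt\kappa$ and suppose

$$\delta\le\frac c{dH},\qquad p\ge C(N+\kappa)H\big(\epsilon+\log(dH)\big). \tag{5}$$

**(a)** If the protocol makes at most $T\le H$ queries, then
$$Y\ge\frac{\xi_2^2}{2880\,\mu^2\kappa}\,e^{-20T/\sqrt\kappa}.$$

**(b)** If it receives at most $Nr$ replies in total, where $r\le H$, then
$$Y\ge\frac{\xi_2^2}{1440\,\mu^2(N+\kappa)}\,e^{-12\lfloor6r\rfloor\Lambda}.$$

**(c)** Let $r\ge1$ be an integer with $(r+1)\kappa\le N$, and suppose

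$$\delta\le\frac{c\,(8r)^{-r}}{Nd},\qquad p\ge CN(N/\kappa)^r(\epsilon+r\log d). \tag{6}$$

If every client replies at most $r$ times, then
$$Y\ge\frac{\xi_2^2}{200\,\mu^2N}\Big(\frac\kappa{2048\,rN}\Big)^r .$$

**Remark II.** Parts (b) and (c) allow any number of rounds and adaptive client selection. All three parts hold for every finite $\epsilon$, which affects only the required dimension.

### B. Optimizing $T$ and $b$

A protocol is *$\alpha$-accurate* if $Y\le\alpha\xi_2^2/\mu^2$ on every input satisfying Assumptions 1 and 2. We take the worst case over losses and domains with given $\mu,\lambda,\xi_2$, and set $\xi_1=\sqrt p\,\xi_2$. The optima below range over all private protocols.

**Corollary 1 (Replies to within one).** Fix a non-integer $\psi>1$ and a constant $c_0>0$. Let $N$ be sufficiently large in terms of $\psi$ and $c_0$. Let $\kappa\le N^{1-c_0}$ and $\alpha=N^{-1}(\kappa/N)^\psi$. Suppose $CV\le\alpha\xi_2^2/\mu^2$ and (6) holds with $r=\lfloor\psi\rfloor$.

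Then the smallest limit on replies per client that permits $\alpha$-accuracy is $\lceil\psi\rceil$ or $\lceil\psi\rceil+1$.

**Corollary 2 (Queries and replies together).** Let $\alpha\le c/(N+\kappa^3)$. Suppose $C\chi V\le\alpha\xi_2^2/\mu^2$ and (5) holds with $H=\sqrt\kappa\log(1/\alpha)$.

Among $\alpha$-accurate protocols, let $r^*$ be the least average number of replies per client. Let $T^*(b)$ be the least number of queries with at most $b$ clients per query. For every $1\le b\le N$,
$$r^*=\Theta\Big(\frac{\log(1/\alpha)}\Lambda\Big),\qquad T^*(b)=\Theta\Big(\Big(\sqrt\kappa+\frac N{b\Lambda}\Big)\log\frac1\alpha\Big).$$
Algorithm 2 with $b=b^*$ attains both $r^*$ and $T^*(N)$ up to absolute constants.

The proofs are in Appendix H. The two regimes are as follows, up to constant factors.

| Regime | $b^*$ | Queries | Replies per client |
|---|---|---|---|
| $N\le2\kappa$ | $\sqrt N$ | $\sqrt\kappa\log\frac1\alpha$ | $\sqrt{\kappa/N}\,\log\frac1\alpha$ |
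| $N\ge2\kappa$ | $\dfrac N{\sqrt\kappa\log(N/\kappa)}$ | $\sqrt\kappa\log\frac1\alpha$ | $\dfrac{\log(1/\alpha)}{\log(N/\kappa)}$ |

Thus the best $b$ is in general an interior value, whereas the bounds of [1] lead to $b\in\{1,N\}$.

The hypotheses on noise and dimension are compatible. Fix $N,\kappa,\alpha$ and the $\epsilon_i$. Take $p=\lceil\sqrt n\rceil$, with $\delta_i=0$ (Laplace) or $\delta_i=d^{-2}$ (Gaussian). These hypotheses then hold for all large $n$.

## VII. Conclusion and Future Work

Storing replies and spending the budget unevenly removes the growth of the noise term with the number of replies. In high dimension, privacy alone forces the resulting numbers of queries and replies.

Three questions remain. Corollary 1 leaves a gap of one reply. The lower bounds need high dimension and small $\delta$, and they exclude secure aggregation. Finally, we prove no lower bound on the noise term. In particular, we do not claim that the Laplace factor $1+\sqrt{\kappa/N}$ is necessary when $\kappa\gg N$.

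## Appendix

### A. Proof of Proposition 1

Condition on the client selections, which are independent of the data. The shares are then fixed. Each client's shares sum to at most $1$, because $\sum_{k\ge1}\frac\ell{(\ell+k-1)(\ell+k)}=1$. All query points lie in $\Theta$, so each gradient has $\ell_1$-sensitivity at most $2\xi_1/n$ and $\ell_2$-sensitivity at most $2\xi_2/n$.

A Laplace answer is $\phi\epsilon_i$-DP, and these parameters add under adaptive composition [23].

For the Gaussian mechanism we use three facts from [24]:

- Sensitivity $\Delta$ and variance $\sigma^2$ give $\Delta^2/(2\sigma^2)$-zero-concentrated DP (zCDP).
- These parameters add under adaptive composition.
- $\varrho$-zCDP implies $(\varrho+2\sqrt{\varrho\log(1/\delta_i)},\delta_i)$-DP.

Here the total parameter is at most
$$\frac{\epsilon_i^2}{4(\epsilon_i+\log(1/\delta_i))}\le\Big(\sqrt{\epsilon_i+\log(1/\delta_i)}-\sqrt{\log(1/\delta_i)}\Big)^2,$$
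which gives $(\epsilon_i,\delta_i)$-DP. The variance formula follows by substitution. ∎

### B. Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* Fix pass $k$. Write $\gamma=\gamma_k$, $U=U_k$, $\bar t=t+\gamma$ and $R_t=\mathbb E\|x_t-\theta^*\|^2$. Put
$$\Delta_t=\nabla F_{i_t}(x_t)-\nabla F_{i_t}(\theta^*),\qquad \mathbf e_i=\nabla F_i(\theta^*)-\mathbf h_i+\bar{\mathbf h}-\nabla F(\theta^*).$$
The $\mathbf e_i$ sum to zero. Their mean square $\mathcal H=\frac1N\sum_i\mathbb E\|\mathbf e_i\|^2$ is at most $\mathcal H_{k-1}$, and at most $\xi_2^2$ if $k=1$.

Given the past, the mean $\mathbf m_t$ of $\mathbf e_{i_t}$ is the average over the $N-t$ unvisited clients. These form a uniformly random subset, so $\mathbb E\|\mathbf m_t\|^2\le\mathcal H/(N-t)$.

Since $\theta^*=\Pi(\theta^*-\eta_t\nabla F(\theta^*))$ and $\Pi$ is nonexpansive,
$$R_{t+1}\le R_t-2\eta_t\mathbb E\langle\Delta_t+\mathbf m_t,x_t-\theta^*\rangle+\eta_t^2\big(2\mathbb E\|\Delta_t\|^2+2\mathcal H+S_k\big).$$
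Strong convexity, co-coercivity and Young's inequality give
$$2\langle\Delta_t,x_t-\theta^*\rangle\ge\mu\|x_t-\theta^*\|^2+\frac{\|\Delta_t\|^2}\lambda,\qquad 2|\langle\mathbf m_t,x_t-\theta^*\rangle|\le\frac\mu2\|x_t-\theta^*\|^2+\frac2\mu\|\mathbf m_t\|^2 .$$
If $k\ge2$, then $2\eta_t^2\le\eta_t/(2\lambda)$. If $k=1$, then $2\|\Delta_t\|^2+2\mathcal H\le10\xi_2^2=2\mathcal H_0$. In both cases,

$$\mu^2R_{t+1}+\frac{2}{\kappa\bar t}\,\mathbb E\|\Delta_t\|^2\le\Big(1-\frac2{\bar t}\Big)\mu^2R_t+\frac{32U}{\bar t^{\,2}}+\frac{8U}{\bar t(N-t)} . \tag{7}$$

Multiply (7) by $\bar t(\bar t-1)$ and sum over $t<t_1=\lceil N/2\rceil$. In this range $N-t\ge N/2$, so
$$(t_1+\gamma-1)(t_1+\gamma-2)\mu^2R_{t_1}\le\gamma^2\mu^2R_0+32Ut_1+\frac{16U}Nt_1(t_1+\gamma-2).$$
Dividing gives the first claim.

Next multiply (7) by $\bar t$ and sum over all $t<N$:
$$\frac2\kappa\sum_t\mathbb E\|\Delta_t\|^2\le\gamma\mu^2R_0+40U\log(eN).$$
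The second claim follows because $\mathcal H_k\le\frac1N\sum_t\mathbb E\|\Delta_t\|^2+S_k$. ∎

*Proof of Theorem 1.* Put $z=\kappa/N\le1/880$ and $Z_k=N\mu^2Y_k$. For $k\ge2$, Lemma 1 gives
$$Z_k\le1024z^2Z_{k-1}+80U_k,\qquad U_{k+1}\le8z^2Z_{k-1}+20z\log(eN)U_k+2S_k .$$
Strong convexity and optimality of $\theta^*$ give $\mu^2Y_0\le\xi_2^2\le U_1/5$. Hence, for $k=1$,
$$Z_1\le82U_1,\qquad U_2\le21z\log(eN)U_1+2S_1 .$$
Let $\Phi_0=U_1$ and $\Phi_k=U_{k+1}+zZ_k$. For all $k\ge1$, these inequalities imply
$$\Phi_k\le\beta\Phi_{k-1}+2S_k,\qquad Z_k\le82\Phi_{k-1}.$$
Since $S_k=4^{r-k}S_r$ and $\beta\le1/8$, we get $\Phi_{r-1}\le5\xi_2^2\beta^{r-1}+17S_r$. Finally, $S_r=32N\mu^2V$. ∎

### C. Proofs of Lemma 2 and Theorem 2

*Proof of Lemma 2.* We have $\tau_t\le1/(8\sqrt\kappa)$ and $\omega_t\le1/16$, so all iterates lie in $\Theta$. Drop the index $t$ and mark updated points by $+$. Put
$$\mathbf e=\mathbf g-\nabla F(x),\qquad l(u)=f(x)+\langle\nabla F(x),u-x\rangle .$$

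The point $z^+$ minimizes the $\mu$-strongly convex function
$$\tau\langle\mathbf g,u\rangle+\frac{\tau\mu}2\|u-x\|^2+\frac{(1-\tau)\mu}2\|u-z\|^2$$
over $\Theta$. Therefore
$$\tau\langle\mathbf g,z^+-\theta^*\rangle\le\frac{\tau\mu}2\|x-\theta^*\|^2+\frac{(1-\tau)\mu}2\big(\|z-\theta^*\|^2-\|z^+-z\|^2\big)-\frac\mu2\|z^+-\theta^*\|^2 .$$
By smoothness,
$$f(y^+)\le\tau l(z^+)+\omega l(\tilde x)+(1-\tau-\omega)l(y)+\frac{\lambda\tau^2}2\|z^+-z\|^2 .$$
Combine the two inequalities, using $l(y)\le f(y)$ and $l(\theta^*)+\frac\mu2\|x-\theta^*\|^2\le0$. The total coefficient of $\|z^+-z\|^2$ is at most $-\mu/4$, and
$$-\tau\langle\mathbf e,z^+-z\rangle-\frac\mu4\|z^+-z\|^2\le\frac{\tau^2}\mu\|\mathbf e\|^2 .$$
Given the past, including the stored answers, $\mathbf e$ has mean zero. Thus

$$\Psi^+\le(1-\tau)\Psi+\omega\,\mathbb E[l(\tilde x)-f(y)]+\frac{\tau^2}\mu\,\mathbb E\|\mathbf e\|^2 . \tag{8}$$

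We next bound the noise. Within a stage, an answer of a given client has index $k\le\ell+1+X$, where $X$ counts the earlier draws of that client in the stage. The variable $X$ is binomial with mean at most $\ell mb/N\le2\ell$, and it is independent of the current draw. Hence
$$\mathbb E\,\phi^{-\nu}\le\mathbb E\big(2^s(2\ell+1+X)^2/\ell\big)^\nu\le C4^s\ell^\nu .$$
So stored and fresh answers both have mean noise variance at most $S=C4^s\ell^\nu N\mu^2V$.

Smoothness and convexity of each $F_i$ give
$$\frac1N\sum_i\|\nabla F_i(x)-\nabla F_i(\tilde x)\|^2\le2\lambda\big(f(\tilde x)-l(\tilde x)\big).$$
The draws are independent and the fresh noises are conditionally centered, so
$$\mathbb E\|\mathbf e\|^2\le\frac1b\big(4\lambda\,\mathbb E[f(\tilde x)-l(\tilde x)]+3S\big).$$
Substitute this into (8) and use $\omega=4\kappa\tau^2/b$. ∎

*Proof of Theorem 2.* Put $u=2\tau m$. Since $N\le mb\le2N$, we have $u\le\Lambda/2$, and therefore $e^u-1\le\frac12\sqrt{N/\kappa}$. Let $\omega=4\kappa\tau^2/b$. Using $ue^{u/2}\le e^u-1$, we obtain

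$$\omega(e^u-1)\le\tau/2,\qquad m\omega e^{u/2}\le1/4 . \tag{9}$$

Let $W_0=1$ and $W_{t+1}=W_t/(1-\tau_t/2)$, so that $W_{t+1}\le e^\tau W_t$. Since $\Psi_t\ge\mathbb Ef(y_t)$, Lemma 2 gives
$$W_{t+1}\Psi_{t+1}\le W_t\Psi_t+W_{t+1}\mathbb E\big[\omega_tf(\tilde x)-(\omega_t+\tau_t/2)f(y_t)\big]+W_{t+1}4^{s(t)}\tau_t^2B,$$
where $s(t)$ is the stage of step $t$. Sum over all steps.

By convexity, the $f(\tilde x)$ terms of any epoch after the first total at most $\sum_t\omega e^uW_{t+1}\mathbb Ef(y_t)$, with $t$ ranging over the previous epoch. By (9), the negative terms of that epoch absorb them. Also by (9), the $f(\tilde x)$ terms of the first epoch total at most $f(\theta_0)/4$. Since $\Psi_0\le2f(\theta_0)$,

$$\Psi_{Em}\le\frac{9f(\theta_0)}{4W_{Em}}+a_{Em},\qquad a_0=0,\quad a_{t+1}=(1-\tau_t/2)a_t+4^{s(t)}\tau_t^2B . \tag{10}$$

The condition $r\ge8$ gives $E\ge2$, so $(E-1)m\ge T/6$. Thus $W_{Em}\ge e^{\tau T/12}=e^{\Lambda r/96}$. Also $f(\theta_0)\le\xi_2^2/(2\mu)$.

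It remains to bound $a_{Em}$. Since $\tau\ell m\ge5$, at the start of the last epoch
$$a_t\le\sum_{s\ge2}2\cdot4^s\tau B\,e^{-5(s-2)/2}\le48\tau B .$$
Within the last epoch, $a_t\le48\tau_tB$ implies
$$a_{t+1}\le48\tau_t(1-\tau_t/4)B\le\frac{48B}{1/\tau_t+1/4}.$$
By induction,
$$a_{Em}\le\frac{48B}{1/\tau+m/4}\le\frac{240B}{\ell m}\le C\ell^{\nu-1}\mu V .$$
Finally, $\ell\le1+40/\Lambda\le41(1+\sqrt{\kappa/N})$ and $Y\le2\Psi_{Em}/\mu$. Substituting into (10) proves the theorem. ∎

### D. Proof of Lemma 3

We have $\rho_j\le s_j/(K\vartheta)$. For $j\ge2$, condition (4) then gives
$$\rho_j\le\frac{(1-q)s_{j-1}}4,\qquad c_j\ge\frac{(1-q)s_{j-1}}2>0 .$$
A party has one link at a one-letter node. This link has no decoys, and its block occurs in no other link of the party. Satisfying this link and setting all other blocks to zero shows that every record is nonempty.

The objective separates over groups. In a group with no collision, let $x_\pi=s_{|\pi|}\mathbf u_{v_\pi}$. Write the true link of $\pi$ as $\langle\mathbf n_\pi,\theta\rangle\le c_{|\pi|}$. For party $i$, put
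$$x'=x-\sum_{\pi\text{ owned by }i}\rho_{|\pi|}\mathbf n_\pi .$$
For an owned node $\pi$ of length $j$, we have $x'_\pi=(s_j+\rho_j)\mathbf u_{v_\pi}$. If $j\ge2$, we also have $x'_{\pi^-}=(s_{j-1}-\rho_j)\mathbf u_{v_{\pi^-}}$. So each true link of the party holds with equality at $x'$. The multipliers $\rho_j$ are positive, so $x'$ is the projection of $x$ onto the intersection of these links.

Since there is no collision, the left side of a decoy link of $\pi$, evaluated at $x'$, is at most
$$\frac{1-q}4\big((s_{j-1}-\rho_j)+(s_j+\rho_j)\big)\le c_j .$$
Hence $x'$ is the projection of $x$ onto every record of the party.

The party owns $(D-1)^{j-1}$ nodes of length $j$. Therefore
$$(\lambda-\mu)^2\|x-x'\|^2\le\Big(\frac{\mu KN}P\Big)^2\,2\sum_j(D-1)^{j-1}\rho_j^2\le\frac{2\mu^2N^2s_1^2}{P^2\vartheta^3}=\frac{\xi_2^2}4 .$$
So the second term of (3) has gradient $(\lambda-\mu)(x-x')$ at $x$. Averaging over clients, the block of $\nabla F(x)$ at a node $\pi$ of length $j$ is
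$$\mu\big(s_j+K((D-1)\rho_{j+1}-\rho_j)\big)\mathbf u_{v_\pi}=0,$$
where $\rho_{L+1}=0$. ∎

### E. Proof of Lemma 4

For $k=0,\dots,Pn$, let hybrid $k$ place the true links $\mathcal S_i(\pi)$ only in records $1,\dots,k$ of party $i$. It suffices to show that consecutive hybrids are within distance $\delta+e^\epsilon/\sqrt J$.

In hybrids $k-1$ and $k$, the true copy acts as a decoy of type $(\pi,k)$ with bit $0$ and $1$, respectively. Insert it at a uniform position $I$ in the list of the $J$ decoys of this type. By hypothesis, its labels occur in no other remaining true link. The $J+1$ label tuples are therefore i.i.d., and independent of $I$ and of the rest of the input.

Condition on this list and on everything else, except $I$ and the vector $\mathbf b\in\{0,1\}^{J+1}$ of the listed bits. The true labels are now a function of $I$. The input is a function of $\mathbf b$, and only record $k$ depends on $\mathbf b$. Given $I$, the vector $\mathbf b$ is uniform subject to $\mathbf b_I=0$ in one hybrid and $\mathbf b_I=1$ in the other.

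Let $f_{\mathbf b}$ be the density of the view with respect to a common dominating measure. The distance between the hybrids is
$$\mathbb E_I\int\big|\mathbb E_{\mathbf b}[(2\mathbf b_I-1)f_{\mathbf b}]\big|,$$
where $\mathbf b$ is now uniform.

Put $\tilde f_{\mathbf b}=\min\{f_{\mathbf b},e^\epsilon f_{\mathbf 0}\}$. Privacy gives $\int(f_{\mathbf b}-\tilde f_{\mathbf b})\le\delta$. The functions $2\mathbf b_j-1$ are orthonormal, so the Cauchy–Schwarz and Bessel inequalities give, pointwise,
$$\mathbb E_I\big|\mathbb E_{\mathbf b}[(2\mathbf b_I-1)\tilde f_{\mathbf b}]\big|\le\sqrt{\frac{\mathbb E_{\mathbf b}\tilde f_{\mathbf b}^{\,2}}{J+1}}\le\frac{e^\epsilon f_{\mathbf 0}}{\sqrt J}.$$
Integrating completes the proof. ∎

### F. Proof of Lemma 5

We use the notation of discrete replies. In general, use the density of each reply with respect to the average of its conditional laws over the finitely many possible datasets.

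Let $\pi=i_1\cdots i_l$ and $\pi_j=i_1\cdots i_j$. Let $j_t$ be the index of the first prefix not reached by the end of round $t$. Thus $j_0=1$, and $j_t=j_{t-1}+1$ exactly when party $i_{j_{t-1}}$ replies in round $t$. We only consider times with $j_t\le l$.

Fix the true labels of the group and a view. Let $A_{i,t}$ be the probability, over the decoys and coins of party $i$, that it gives its recorded replies in rounds $1,\dots,t$ when sent the recorded messages. Let $A_{i,t}^j$ be the same probability with the true links $\mathcal S_i(\pi_j)$ deleted.

Given the labels, the parties and the rest of the system have independent inputs and coins. The probability of a partial view is therefore a product of one such factor per party and a factor that deletions do not affect.

Say that party $i$ *deviates* at time $t$ if
$$A_{i,t}>(1+1/D)A_{i,t}^{j_t}.$$
No party deviates at time $0$.

*No deviation.* Suppose no party ever deviates and the protocol ends with $j_t=j\le l$. Each such view has probability at most $(1+1/D)^D\le e$ times its probability when all true links of $\mathcal S(\pi_j)$ are deleted. After that deletion, the view is independent of $v_\pi$.

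The open balls of radius $s_l/2$ about the points $s_l\mathbf u_v$ are disjoint. So, after the deletion, the output lies in the correct ball with probability at most $1/M$. Summing over $j$ contributes at most $eL/M$.

*First deviation.* Let $\mathcal E$ be the event that, at the first time $t$ of any deviation, party $i$ deviates and $(j_{t-1},j_t)=(j,j')$. There are at most $2LD$ choices of $(i,j,j')$, since $j'\in\{j,j+1\}$. If $j'=j$, party $i$ must have replied in round $t$, so $i\ne i_j$.

Let $\mathbb P'$ be the law in which all parties other than $i$ lose their true links in $\mathcal S(\pi_j)$. Let $\mathbb P''$ be the law in which party $i$ also loses $\mathcal S_i(\pi_{j'})$. In both cases for $j'$, the links $\mathcal S_i(\pi_{j'})$ involve only nodes of $\mathcal S(\pi_j)$. No remaining true link of another party involves these nodes, and the links of party $i$ are disjoint. Lemma 4 therefore gives
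$$\mathbb P'(\mathcal E)-\mathbb P''(\mathcal E)\le\delta' .$$

Split $\mathcal E$ into disjoint events according to $t$. Each is determined by the labels, the view through round $t-1$, and the replies of party $i$ in round $t$. Here we use that the view contains the coins of the PS, and hence determines the next selection.

The other parties have not deviated at time $t-1$, while party $i$ deviates at time $t$. Comparing the products of factors and summing over $t$ gives
$$\mathbb P(\mathcal E)\le e\,\mathbb P'(\mathcal E),\qquad \mathbb P'(\mathcal E)\ge(1+1/D)\,\mathbb P''(\mathcal E).$$
Hence $\mathbb P(\mathcal E)\le e(D+1)\delta'$. Finally, $2LD\cdot e(D+1)\le9LD^2$. ∎

### G. Proof of Theorem 3

Let $Q$ be the number of nodes in a group, and fix $\varsigma\in(0,1)$. Take
$$J=\lceil(27LDd\,e^\epsilon/\varsigma)^2\rceil,\qquad M=\lceil12dQ^2J/\varsigma\rceil .$$
Suppose

$$\delta\le\frac\varsigma{27LDd},\qquad p\ge\frac{CgQ}{(1-q)^2}\Big(\epsilon+\log\frac{dQ}\varsigma\Big). \tag{11}$$

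The second condition makes the construction fit in $\mathbb R^p$.

A group has at most $dQ^2J$ decoy links, so it has a collision with probability at most $dQ^2J/M$. Since $DPn\le d$, this probability and the bound of Lemma 5 sum to at most $\varsigma$. By Lemma 3, averaging over the random input gives

$$Y\ge\frac14\sum_{\text{groups}}\ \sum_\pi s_{|\pi|}^2\,\big(\mathbb P(\pi\text{ is not reached})-\varsigma\big)_+ . \tag{12}$$

*Parts (a) and (b).* Take $D=2$, $\varsigma=1/4$ and $q=(1+2/\sqrt K)^{-2}$. Then
$$1-q\ge1-\sqrt q=2\sqrt{q/K}=\frac2{2+\sqrt K}.$$
This proves (4), and also $(1-q)^2\ge\frac4{5(1+K)}$.

For (a), take $P=\lfloor N/2\rfloor$ and $k=T$, so that $g=1$. For (b), take $P=1$ and $k=\lfloor6r\rfloor$. In both cases $gP/N\ge1/3$. Put $L=k+\lceil1/(1-q)\rceil\le8H$. Since $Q=2L$ and $g(1+K)=O(N+\kappa)$, condition (5) implies (11).

In every execution, at least half of the groups reply in at most $k$ rounds. This is immediate in (a). In (b), at most $Nr/(k+1)\le N/6\le g/2$ groups reply in more rounds. A group that replies in at most $k$ rounds reaches no node longer than $k$. So (12) gives
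$$Y\ge\frac g{16}\sum_{j=k+1}^Ls_j^2\ge\frac{g\,s_1^2q^{2k}}{48(1-q)}\ge\frac{\xi_2^2\,q^{2k}}{1440\,\mu^2(N/P+\kappa-1)} .$$

In (a), $N/P+\kappa-1\le2\kappa$ and $K\ge\kappa/6$. Hence $q^{2k}\ge e^{-8T/\sqrt K}\ge e^{-20T/\sqrt\kappa}$.

In (b), $1+2/\sqrt K\le1+3\sqrt{N/\kappa}\le e^{3\Lambda}$. Hence $q^{2k}\ge e^{-12k\Lambda}$.

*Part (c).* Take
$$P=1,\qquad D=\lfloor N/\kappa\rfloor,\qquad L=r+1,\qquad q=K/8,\qquad \varsigma=\tfrac12L^{-L}.$$
Then $D\ge L$. Both $\vartheta$ and $1-q$ are at least $7/8$, so (4) holds. Since $Q\le2D^L$ and $L^L\le(4r)^r$, condition (6) implies (11).

We claim that, in every execution, any $r+1$ distinct parties of a group have an ordering that is not reached. Build it greedily from time $0$. Among the unused parties, choose one whose next reply after the current time is latest. If some unused party never replies again, choose it, and the word is not reached. Otherwise, advance the time to the chosen reply.

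During each advance, every other unused party replies at least once. After $r$ advances, the last party has no replies left. This proves the claim.

So in every group, at least $\binom DL\ge(D/L)^L$ of the at most $D^L$ nodes of length $L$ are not reached. By (12) and $g\ge N/(2D)$,
$$Y\ge\frac g8\,s_1^2q^{2r}\Big(\frac DL\Big)^L\ge\frac{\xi_2^2}{200\,\mu^2N}\Big(\frac{q^2D}{4r}\Big)^r .$$
Finally, $q\ge\kappa/(16N)$ and $D\ge N/(2\kappa)$ give $q^2D\ge\kappa/(512N)$. ∎

### H. Proofs of Corollaries 1 and 2

*Corollary 1.* With $r=\lfloor\psi\rfloor<\psi$, the bound of Theorem 3(c) exceeds $\alpha\xi_2^2/\mu^2$ for large $N$, because $\kappa/N\le N^{-c_0}$. With $r=\lceil\psi\rceil+1$, we have $\beta\le1/8$ and $410\beta^{\lceil\psi\rceil}\le\frac12(\kappa/N)^\psi$ for large $N$. Theorem 1 then gives $\alpha$-accuracy. ∎

*Corollary 2, upper bounds.* Run Algorithm 2 with $b'=\min\{b,b^*\}$ clients per query and
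$$T=\Big\lceil\frac{96N}{b'\Lambda}\log\frac6\alpha\Big\rceil .$$
Since $\alpha\le1/N$, we have $\Lambda\le\log(6/\alpha)$, so $b'T/N\ge8$. Theorem 2 gives $\alpha$-accuracy. The inequality $1/\Lambda\le1+\sqrt{\kappa/N}\le2\sqrt\kappa$ and the definition of $b^*$ give $N/(b^*\Lambda)\le2\sqrt\kappa$. Both upper bounds follow.

*Corollary 2, lower bounds.* Consider an $\alpha$-accurate protocol with at most $T$ queries and at most $Nr$ replies. Either $T>H$, or Theorem 3(a) applies. Since $2880\kappa\le\alpha^{-1/3}$, both cases give $T=\Omega(\sqrt\kappa\log(1/\alpha))$.

If $r>H$, then $r\Lambda\ge\frac12\log(1/\alpha)$. Otherwise, Theorem 3(b) gives
$$12\lfloor6r\rfloor\Lambda\ge\log\frac1\alpha-\log\big(1440(N+\kappa)\big)>0,$$
so $r\ge1/6$. If $N\le\kappa^2$, the subtracted term is at most $\frac23\log(1/\alpha)$. If $N>\kappa^2$, then $\Lambda\ge\frac14\log N$, and the subtracted term is $O(\Lambda)=O(r\Lambda)$. In all cases $r=\Omega(\log(1/\alpha)/\Lambda)$.

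With at most $b$ clients per query we may take $r=bT/N$, which gives the remaining term of $T^*(b)$. ∎
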